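# PACKING STEINER TREES: THE SIZE OF FORMULATIONS FOR THE ALTERNATING CYCLE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a linear relaxation of the Steiner tree packing polytope must be if it is to imply all extended alternating cycle inequalities. We consider two nets and unit capacities, and we allow auxiliary variables. For simple graphs with $n$ nodes, the worst-case answer is $n^{\Theta(\log n)}$. The upper bound is an explicit formulation that needs no planarity. The lower bound holds on complete graphs and uses no complexity assumption. For 2-connected planar graphs with all terminals on the outer face, we give a formulation of polynomial size. As a by-product, the dynamic program that Grötschel, Martin, and Weismantel proposed as a heuristic for this case turns out to separate a superclass of valid inequalities exactly.

**Key words.** extended formulation, lift-and-project, nonnegative rank, separation, Steiner tree packing

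**AMS subject classifications.** 90C27, 90C57, 68Q17

## 1. Introduction

Let $G=(V,E)$ be a connected graph with $n$ nodes and $m$ edges. Let $T_1,T_2\subseteq V$ be disjoint sets of at least two *terminals* each, called *nets*. A *packing* is a pair $(S_1,S_2)$ of disjoint edge sets such that $S_\kappa$ connects $T_\kappa$ for $\kappa=1,2$. We write STP for the convex hull of the incidence vectors $x=(x^1,x^2)$ of packings.

Consider a linear system in $x$ and any number of auxiliary variables. We say that it *enforces* a class of inequalities if its projection to the $x$-space contains STP and satisfies every inequality of the class. Its *size* is its number of inequalities.

The cutting plane method of Grötschel, Martin, and Weismantel [GMW96a, GMW96b] rests on two exponentially large classes. The Steiner partition inequalities involve a single net, and the directed flow formulation enforces them in polynomial size; see [CR94, GM93]. The extended alternating cycle inequalities describe the competition between two nets. For these, [GMW96b] leaves separation in general graphs open. For planar graphs with all terminals on the outer face, it gives a recursion that bounds the smallest slack from below but may fail to return an inequality of the class. We know of no later formulation of subexponential size that enforces this second class.

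How large must such a formulation be? We prove the following.

* If $G$ is planar and 2-connected and all terminals lie on the outer face, size $O(|T_1\cup T_2|^3m)$ suffices (Theorem 3.3). In this case the inequality produced by the recursion is always valid (Corollary 3.4).
* In every graph, the inequalities with at most $k$ shores are enforced by an explicit system of size $m^{O(\log k)}$ (Theorem 4.4). Hence a superclass can be separated in quasi-polynomial time.
* For suitable nets in the complete graph $K_n$, every system enforcing the class has size $n^{\Omega(\log n)}$ (Theorem 6.3).

For more than two nets with unit capacities, the formulations can be applied to every pair of disjoint nets.

Several ideas come from earlier work. Letchford [L00] separated a superclass of the comb inequalities in planar graphs, and Martin [M91] turned separation algorithms into formulations. Yannakakis [Y91] related formulations to nonnegative rank and enforced the clique inequalities of the stable set polytope in quasi-polynomial size. Our upper bound combines lift-and-project [BCC93] with a binary search, in the spirit of Hrubeš's passage from search protocols to factorizations [H12]. Our lower bound follows the overcounting strategy of Rothvoß [R17] and of Göös, Jain, and Watson [GJW18].

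## 2. The inequalities and their slack

Let $k\ge4$ be even, and partition $V$ into connected *shores* $V_1,\dots,V_k$, with indices taken modulo $k$. Suppose that the odd shores meet $T_1$ but not $T_2$, and the even shores meet $T_2$ but not $T_1$. Let $\delta$ be the set of edges between different shores, and let $F=\{f_1,\dots,f_k\}$, where $f_i$ joins $V_i$ and $V_{i+1}$.

Let $F_1\subseteq\delta$ consist of edges between even shores and $F_2\subseteq\delta$ of edges between odd shores. Viewed as chords of the cycle $1,\dots,k$, no edge of $F_1$ may cross an edge of $F_2$. The *extended alternating cycle inequality* is

$$x^1(\delta\setminus(F\cup F_1))+x^2(\delta\setminus(F\cup F_2))\ \ge\ k/2-1. \tag{2.1}$$

Edges inside a shore have coefficient zero, as in [GMW96b, Example 4.2].

**Lemma 2.1.** *There are a tree $\mathcal T$ and a closed walk $K(1),\dots,K(k),K(1)$ that traverses each edge of $\mathcal T$ once in each direction, such that $K(i)=K(j)$ whenever an edge of $F_1\cup F_2$ joins $V_i$ and $V_j$.*

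*Proof.* The statement concerns only the chords. We use induction on $k$, starting with a single edge for $k=2$.

Some index $i$ meets no chord. Indeed, if there are chords, choose one with ends $a<b$ and $b-a$ minimal. A chord at $a+1$ would cross it or be shorter.

Delete $i$, identify $i-1$ with $i+1$, and discard loops. This creates no crossing between chords of different parity. Apply induction, and attach a new leaf $K(i)$ to $K(i-1)=K(i+1)$. □

The union of the shores mapped to one node of $\mathcal T$ is called a *cluster*. There are $k/2+1$ clusters. Since $\mathcal T$ is bipartite, all shores of a cluster have the same parity. For a shore or cluster $X$, let $\kappa(X)$ be the net whose terminals it contains and $\bar\kappa(X)$ the other net.

We call (2.1) *saturated* if $F_1\cup F_2$ consists of all edges between different shores of a common cluster. For $x\ge0$, saturating an inequality can only decrease its left-hand side.

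Each edge gives two opposite arcs $a,\bar a$, and $x^\kappa_a$ denotes the variable of the underlying edge. For each net, add a *root arc* from a new node outside $V$ to a fixed terminal of that net. An *orientation* of $x^\kappa$ is a vector $z^\kappa\ge0$ with value 1 on the root arc and with $z^\kappa_a+z^\kappa_{\bar a}=x^\kappa_a$ on every edge. For $X\subseteq V$, let $c_\kappa(X)$ be the sum of $z^\kappa$ over the arcs entering $X$. If $z^\kappa$ describes a tree directed away from the root, then $c_\kappa(X)$ is the number of components of the part of the tree inside $X$.

**Lemma 2.2.** *For any orientations of $x^1$ and $x^2$, the slack of a saturated inequality is*

$$\sum_{i=1}^k\big(c_{\kappa(V_i)}(V_i)-1\big)+\sum_{K\text{ cluster}}\big(c_{\bar\kappa(K)}(K)-1\big)+\sum_{f\in F}(1-x^1_f-x^2_f). \tag{2.2}$$

*Proof.* The odd shores and the even clusters partition $V$, and the edges between these sets form $\delta\setminus F_1$. The values $c_1$ of these sets therefore add up to $1+x^1(\delta\setminus F_1)$. The analogous identity holds for net 2. Add the two identities, and use that there are $k$ shores, $k/2+1$ clusters, and $k$ edges in $F$. □

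## 3. Planar graphs with terminals on the outer face

In this section $G$ is a 2-connected plane graph with all terminals on the outer cycle. Divide the terminals along this cycle into maximal runs from one net. Number the runs $1,\dots,k$ so that the odd ones belong to $T_1$. If $k<4$, there is no inequality (2.1), so we assume $k\ge4$.

In the dual graph, split the outer node into one node for each gap between consecutive terminals. Let $d_a$ be the node between runs $a$ and $a+1$, and delete the other outer nodes. Call the resulting graph $H$, and let $I$ be its set of nodes representing bounded faces.

By [GMW96b, Lemma 4.3 and its proof], every partition as in §2 has exactly $k$ shores, and $\delta$ is a tree in $H$ with leaves $d_1,\dots,d_k$. By planarity, we may number the shores so that $V_a$ contains run $a$. An edge of the tree joins $V_a$ and $V_b$ exactly if it separates $d_a,\dots,d_{b-1}$ from the other leaves.

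For $1\le a<b\le k+1$, put $w_{ab}(e)=x^1_e$ if $a,b$ are both odd, $w_{ab}(e)=x^2_e$ if both are even, and $w_{ab}(e)=x^1_e+x^2_e$ otherwise. Consider the following system in $x\ge0$, $\rho$, and $\pi$. Here $v\in I$, and $e=uv$ is an edge of $H$.

$$\begin{array}{lll}
\text{(i)}&\rho_a(d_a)=0,\quad \rho_a(v)\le\rho_a(u)+x^1_e+x^2_e,\quad \pi_{a,a+1}(v)\le\rho_a(u)&(u\in I\cup\{d_a\}),\\
\text{(ii)}&\pi_{ab}(v)\le\pi_{ab}(u)+w_{ab}(e)&(u\in I),\\
\text{(iii)}&\pi_{ab}(v)\le\pi_{ac}(v)+\pi_{cb}(v)&(a<c<b),\\
\text{(iv)}&\pi_{1,k+1}(v)\ge k/2-1.
\end{array}\tag{3.1}$$

**Lemma 3.1.** *System (3.1) implies every inequality (2.1).*

*Proof.* Root the tree $\delta$ at the node $v$ of degree at least three that is nearest to $d_1$. The leaves below any edge $e$ form an interval $d_a,\dots,d_{b-1}$. If $e\notin F$, it contributes at least $w_{ab}(e)$ to (2.1). The only leaf below $f_a$ is $d_a$.

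Apply (i) from each $d_a$ up to and across $f_a$, apply (ii) on the remaining edges, and apply (iii) at the branching nodes. This bounds $\pi_{1,k+1}(v)$ by the left-hand side of (2.1). Now use (iv). □

**Lemma 3.2.** *Every packing extends to a solution of (3.1).*

*Proof.* We give each node of $H$ one even and one odd label from $\{1,\dots,k\}$. The labels of $d_a$ are $a$ and $a+1$, modulo $k$.

A path in $H$ between two nodes $d_a,d_b$ with different even labels separates terminals of $T_1$, so it meets $S_1$. We can therefore extend the even labels to be constant on the components of $H-S_1$. Extend the odd labels likewise on $H-S_2$. Since $S_1\cap S_2=\emptyset$, at most one label changes along any edge.

Define $g_{ab}(v)$ as follows.

* If $b-a$ is even, consider the label of $v$ whose parity differs from that of $a$. Put $g_{ab}(v)=1$ if it lies strictly between $a$ and $b$, and $g_{ab}(v)=0$ otherwise.
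* If $b-a$ is odd, put $g_{ab}(v)=2$ if both labels lie strictly between $a$ and $b$. Put $g_{ab}(v)=0$ if neither lies in $\{a,\dots,b\}$ modulo $k$, and $g_{ab}(v)=1$ otherwise.

Set $\pi_{ab}(v)=\lceil(b-a)/2\rceil-g_{ab}(v)$. Let $\rho_a(v)$ be the number of labels in which $v$ and $d_a$ differ.

The first two conditions of (i) are clear. For the third, note that $\pi_{a,a+1}\le1$. If $\rho_a(u)=0$, then $v$ shares a label with $d_a$, so $\pi_{a,a+1}(v)=0$.

Condition (ii) holds because changing one label changes $g_{ab}$ by at most one, and $g_{ab}$ depends only on labels whose changes $w_{ab}$ counts. Condition (iv) holds with equality. For (iii) we distinguish three cases.

(1) *Both $c-a$ and $b-c$ are even.* We need $g_{ac}+g_{cb}\le g_{ab}$, which is immediate.

(2) *Both are odd.* We need $g_{ac}+g_{cb}\le g_{ab}+1$. If one summand is 2, the other is 0, and this settles the case $g_{ab}=1$. If $g_{ab}=0$, then $(a,b)\ne(1,k+1)$, and the label with the parity of $c$ lies outside $\{a,\dots,b\}$. The other label lies in at most one of the two subintervals, so the sum is at most 1.

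(3) *Exactly one is even,* say $c-a$; the other case is symmetric. We need $g_{ac}+g_{cb}\le g_{ab}$. This is clear if $g_{ac}=0$. Otherwise the label with the parity of $b$ lies strictly between $a$ and $c$, so $g_{ab}\ge1\ge g_{cb}$. If $g_{cb}=1$, the other label lies in $\{c,\dots,b-1\}$, and then $g_{ab}=2$. □

Counting the constraints gives the result of this section.

**Theorem 3.3.** *Let $G$ be planar and 2-connected, with all terminals on the outer face, forming $k$ runs. Then the extended alternating cycle inequalities are enforced by a system of size $O(k^3m)$.*

**Corollary 3.4.** *In this setting, let $l_{\min}$ be the value computed for a point $y\ge0$ by Recursion 4.4 of [GMW96b]. Then $y$ lies in the projection of (3.1) if and only if $l_{\min}\ge-1$. Otherwise, tracing back the recursion and counting edges with multiplicity gives an inequality that is valid for STP and violated by $y$.*

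*Proof.* We start both numberings at the same run, exchanging the names of the nets if necessary. Outer nodes other than $d_1,\dots,d_k$ contribute zero to the recursion. Its three steps compute a shortest path with one free edge, a best split of an interval, and a best extension by a shortest path for the weights $w_{ab}$. Thus it computes the componentwise largest $\pi$ allowed by (i)–(iii) at $x=y$, with $(b-a)/2$ subtracted from $\pi_{ab}$.

Condition (iv) now reads $l_{\min}\ge-1$. The inequality obtained by tracing back is a sum of constraints of (3.1), so it is valid by Lemma 3.2. □

In particular, the output in [GMW96b, Example 4.6], which was rejected because it counts an edge twice, is a correct cutting plane.

## 4. A formulation for arbitrary graphs

Every packing contains a packing of two trees, and (2.1) has nonnegative coefficients. It therefore suffices to construct a relaxation containing all packings of two trees, and then to add the nonnegative orthant.

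Let $g,h$ be arcs on different edges of $G$. For a given tree, write $g\prec h$ if some path in the tree starts with $g$ and ends with $h$. This relation is transitive. The variable $q^\kappa_{gh}$ will be its indicator for tree $\kappa$, and $t^\kappa_{gh}$ will stand for the product $(1-x^\kappa_g)(1-x^\kappa_h)(1-q^{\bar\kappa}_{gh})$. We omit the index $\kappa$ when only one net is involved.

A *probe* is a vector $p$ on the arcs, including the root arc, with the following properties. It satisfies $0\le p\le z$, its *excess* (inflow minus outflow) is nonnegative at each node of $V$, and

$$\Delta_{gh}(p):=p_{\bar g}-p_g+p_h-p_{\bar h}\ \le\ z_{\bar g}+z_h-q_{gh}\qquad\text{for all }g,h. \tag{4.1}$$

Let $Q$ be the polytope with all variables in $[0,1]$ and the following constraints for both nets.

1. $x^1_e+x^2_e\le1$, and $z$ is an orientation of $x$.
2. $q_{gh}\le x_g$, $q_{gh}\le x_h$, and $q_{ga}+q_{ah}-q_{gh}\le1$, for arcs on distinct edges.
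3. $t^\kappa_{gh}$ is at most each of its three factors and at least $1-x^\kappa_g-x^\kappa_h-q^{\bar\kappa}_{gh}$.
4. For each $v\in V$ there is a probe whose excess at $v$ is at least $x_e$ for all edges $e$ at $v$. This excess is at least 1 if $v$ is a terminal of the net.
5. For each pair $g,h$ there is a probe that attains equality in (4.1) for this pair.

This description has size $O(m^4)$.

**Lemma 4.1.** *Every packing of two trees extends to a 0/1 point of $Q$.*

*Proof.* Direct each tree away from its root, and give $q$ and $t$ their intended values. As probes we use the directed paths from the root, including the empty path. It suffices to show that the maximum of $\Delta_{gh}$ over these paths equals $z_{\bar g}+z_h-q_{gh}$.

If $z_{\bar g}=z_h=0$, the maximum is 0. Also $q_{gh}=0$, because a tree path that starts away from the root continues away from it.

If exactly one of the two values is 1, the symmetry $(g,h)\mapsto(\bar h,\bar g)$ lets us assume $z_h=1$. Then $g\prec h$ holds exactly if $g$ lies on the root path ending with $h$. The maximum is 0 in that case and 1 otherwise.

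If both values are 1, then $g\prec h$ holds exactly if no root path contains both $\bar g$ and $h$. The maximum is 1 in that case and 2 otherwise. □

**Lemma 4.2.** *Fix a point of $Q$, a net, and a set $X\subseteq V$. Let $g_1,\dots,g_r$ leave $X$ and $h_1,\dots,h_r$ enter $X$, all on distinct edges, where $r\ge0$. Put $D=c(X)-\sum_jq_{g_jh_j}$.*

(a) *We have $D\ge0$, and $D\ge x_e$ for each edge $e$ with an end in $X$. If $X$ contains a terminal of the net, then $D\ge1$.*

(b) *If $g$ enters $X$ and $h$ leaves $X$ on two further edges, then $D\ge x_g+x_h-q_{gh}$.*

*Proof.* The net inflow of a probe into $X$ along the edges of $g_j$ and $h_j$ is $\Delta_{g_jh_j}(p)$. By (4.1), this is at most the contribution of these edges to $D$. On every other entering arc we have $p\le z$. Hence $D$ is at least the total excess of $p$ in $X$, and (a) follows from constraint 4.

For (b), take the probe of constraint 5 for $g,h$. Its net outflow along these two edges is $\Delta_{gh}(p)$, so its net inflow elsewhere is at least as large. Thus

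$$D-z_g-z_{\bar h}\ \ge\ \Delta_{gh}(p)=z_{\bar g}+z_h-q_{gh}.\qquad\square$$

For a polytope $P\subseteq Q$, define

$$P'=\bigcap_\xi\operatorname{conv}\{y\in P: y_\xi\in\{0,1\}\},$$

where $\xi$ ranges over the $x$- and $q$-coordinates. Let $Q^{(r)}$ be the result of applying this operation $r$ times to $Q$.

The operation commutes with restriction to a face $y_\xi=0$ or $y_\xi=1$. Induction on $r$ therefore gives the following standard fact. Suppose that we branch adaptively on at most $r$ such coordinates, and that an inequality holds on every resulting face of $Q$. Then the inequality is valid for $Q^{(r)}$.

**Lemma 4.3.** *Every inequality (2.1) is valid for $Q^{(r)}$ with $r=\lceil\log_2k\rceil+10$.*

*Proof.* We may assume that the inequality is saturated. Direct each $f_i$ from $V_i$ to $V_{i+1}$, and root $\mathcal T$ at a leaf. For a nonroot cluster $K$, let $g_K$ be the arc of $F$ from its parent into $K$, and let $h_K$ be the arc back to the parent. With $\kappa=\kappa(K)$, and with $C$ ranging over the children of $K$, put

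$$A(K)=\sum_{V_i\subseteq K}(c_\kappa(V_i)-1),\qquad D(K)=c_{\bar\kappa}(K)-\sum_Cq^{\bar\kappa}_{g_Ch_C},$$

$$q(K)=q^\kappa_{g_Kh_K},\qquad t(K)=t^\kappa_{g_Kh_K},\qquad u(K)=\sum_{f\in\{g_K,h_K\}}(1-x^1_f-x^2_f).$$

For the root, $A$ and $D$ are defined in the same way, and $q=t=u=0$. All five quantities are nonnegative on $Q$; for $A$ and $D$ this is Lemma 4.2(a). By Lemma 2.2, inequality (2.1) is the sum over all clusters of

$$A(K)+D(K)+q(K)+u(K)+\sum_Ct(C)\ \ge\ 1+t(K). \tag{4.2}$$

We prove each inequality (4.2) by branching, using the following step several times.

$(*)$ Suppose that $q^\kappa_{g_Ch_C}=0$ for a child $C$. Branch on $x^{\bar\kappa}_{g_C}$ and $x^{\bar\kappa}_{h_C}$. If one of them is 1, then $D(K)\ge1$ by Lemma 4.2(a). Otherwise $t(C)=1$. Either way, the left-hand side of (4.2) is at least 1.

The root consists of one shore and has one child $C$. Branch on $q^\kappa_{g_Ch_C}$. If it is 0, use $(*)$. If it is 1, Lemma 4.2(a) gives $A(K)\ge1$.

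For a nonroot cluster, write $g=g_K$ and $h=h_K$, and branch on $x_g,x_h,q_{gh}$ for both nets. These six values determine $t(K)\in\{0,1\}$. If $t(K)=1$, Lemma 4.2(b) gives $D(K)\ge x^{\bar\kappa}_g+x^{\bar\kappa}_h=2-u(K)$, as required.

Now let $t(K)=0$. We are done if one of the two edges is unused, if one is used by net $\bar\kappa$, or if $q(K)=1$. There remains the case

$$x^\kappa_g=x^\kappa_h=1,\qquad q^\kappa_{gh}=0.$$

List the arcs of $F$ incident with $K$ in cyclic order as $a_1=g,\dots,a_s=h$. We maintain indices $i<j$ with $q^\kappa_{a_ia_j}=0$. Take a middle index $l$ and branch on $q^\kappa_{a_ia_l}$. If its value is 0, continue with $(i,l)$. If it is 1, constraint 2 forces $q^\kappa_{a_la_j}=0$, and we continue with $(l,j)$. After at most $\lceil\log_2k\rceil$ steps we have $j=i+1$.

If these two arcs are $g_C,h_C$ for a child $C$, use $(*)$. Otherwise they enter and leave one shore of $K$, and we branch on their variables $x^\kappa$. If both are 1, Lemma 4.2(b) gives $A(K)\ge1$. If one is 0, its arc is neither $g$ nor $h$, so it belongs to the pair of some child $C$. Then $q^\kappa_{g_Ch_C}=0$ by constraint 2, and $(*)$ applies. □

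The polytope $Q^{(r)}$ contains all 0/1 points of $Q$. With the usual disjunctive formulation [BCC93], each round takes two scaled copies of the current system for each of the $O(m^2)$ coordinates $\xi$. This proves the upper bound.

**Theorem 4.4.** *For any two disjoint nets in a connected graph with $m$ edges, the extended alternating cycle inequalities with at most $k$ shores are enforced by a system of size $m^{O(\log k)}$. The system can be constructed in time $m^{O(\log k)}$.*

Given a rational point $y$, linear programming thus either certifies that $y$ satisfies all these inequalities or finds an inequality valid for STP that $y$ violates. The running time is $m^{O(\log k)}$ times a polynomial in the encoding length of $y$.

## 5. Rectangles and weakly correlated pairs

The lower bound needs a probabilistic lemma. The *maximal correlation* of a pair $(X,Y)$ of finite random variables is the least $\rho$ such that

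$$|\mathbb E f(X)g(Y)-\mathbb Ef\,\mathbb Eg|\le\rho\,\|f\|_2\|g\|_2$$

for all real, or equivalently all complex, functions $f,g$. Its square is the largest eigenvalue, on functions of mean zero, of the Markov chain $Y\to X\to Y'$. For a tuple of independent pairs, it is the maximum of the individual values [W75].

Let $\mu$ be a distribution of independent pairs $(X_0,Y_0),\dots,(X_d,Y_d)$, called *blocks*. For $s\in[d]=\{1,\dots,d\}$, let $\mu_s$ arise from $\mu$ by changing the joint distribution of block $s$ while keeping its two marginals. Suppose that both versions of each block $s\ge1$ have maximal correlation at most $\rho=\sqrt{7/2^d}$. Put $\Lambda=d^2/1000$.

A *rectangle* is an event $\Gamma=\mathcal A\cap\mathcal B$, where $\mathcal A$ depends only on $(X_0,\dots,X_d)$ and $\mathcal B$ only on $(Y_0,\dots,Y_d)$.

**Lemma 5.1.** *If $d$ exceeds an absolute constant, every rectangle satisfies*

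$$\frac1d\sum_{s=1}^d\mu_s(\Gamma)\ \ge\ 0.99\,\mu(\Gamma)-e^{-\Lambda}.$$

The conditioning in the proof is that of direct sum arguments in information complexity [BBCR13]. The last step is related to the discrepancy bound of [BW16].

*Proof.* We may assume $\mu(\Gamma)\ge e^{-\Lambda}$. Let $\nu$ be $\mu$ conditioned on $\Gamma$. For $s=0,\dots,d$, let $a_s$ and $b_s$ be the probabilities of $\mathcal A$ and $\mathcal B$ under $\mu$, given $X_0,\dots,X_s,Y_{s+1},\dots,Y_d$. The two events are independent under this conditioning. Put $u_s=\sqrt{a_sb_s}$ and, where defined,

$$\varphi_s=\tfrac12\ln(a_s/b_s),\qquad\theta_s=\varphi_s-\varphi_{s-1}.$$

For $s\ge1$, let $Z_s=(X_0,\dots,X_{s-1},Y_{s+1},\dots,Y_d)$. Under both $\mu$ and $\mu_s$, the probability of $\Gamma$ given $Z_s,X_s,Y_s$ is $a_sb_{s-1}$. This equals $u_su_{s-1}e^{\theta_s}$ whenever $u_su_{s-1}>0$, which holds $\nu$-almost surely. Moreover,

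$$\mathbb E_\mu[u_s^2\mid Z_s]=\mathbb E_\mu[u_{s-1}^2\mid Z_s]=\mu(\Gamma\mid Z_s). \tag{5.1}$$

We first show that $\theta_s$ is rarely large. Telescoping gives $\sum_s\theta_s\le\frac12\ln(1/a_0)+\frac12\ln(1/b_d)$. We have $\mathbb E_\nu[1/a_0]\le\mathbb E_\mu[1_{\mathcal A}/a_0]/\mu(\Gamma)\le e^\Lambda$, and likewise for $b_d$. Jensen's inequality yields $\sum_s\mathbb E_\nu\theta_s\le\Lambda$.

By Cauchy–Schwarz and (5.1), $\mathbb E_\nu e^{-\theta_s}\le\mathbb E_\mu[u_su_{s-1}]/\mu(\Gamma)\le1$. So the negative part of $\theta_s$ has expectation at most 1. Markov's inequality for the positive parts gives

$$\frac1d\sum_s\nu(\theta_s>d/4)\le\frac{\Lambda+d}{d^2/4}=0.004+\frac4d. \tag{5.2}$$

Now put

$$\Psi_s=u_su_{s-1}\,e^{d/4-|\theta_s-d/4|},$$

with $\Psi_s=0$ if $u_su_{s-1}=0$. Then $0\le\Psi_s\le a_sb_{s-1}$, with equality on the right when $\theta_s\le d/4$. Hence

$$\mu_s(\Gamma)\ge\mathbb E_{\mu_s}\Psi_s,\qquad \mathbb E_\mu\Psi_s\ge\mu(\Gamma)\,\nu(\theta_s\le d/4). \tag{5.3}$$

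For a standard Cauchy variable $\omega$ we have $e^{-|t|}=\mathbb E\,e^{i\omega t}$. Therefore $e^{-d/4}\Psi_s$ is an average of the products

$$\big(u_se^{i\omega(\varphi_s-d/4)}\big)\big(u_{s-1}e^{-i\omega\varphi_{s-1}}\big).$$

Given $Z_s$, the first factor depends only on $X_s$ and the second only on $Y_s$. Their means and norms agree under $\mu$ and $\mu_s$. The correlation bound and (5.1) give

$$|\mathbb E_{\mu_s}\Psi_s-\mathbb E_\mu\Psi_s|\le2\rho\, e^{d/4}\mu(\Gamma).$$

Since $\rho\,e^{d/4}\to0$, the lemma follows from (5.2) and (5.3). □

## 6. A matching lower bound

We construct a family of inequalities and a family of packings. In a typical pair, the cycle $F$ follows one branch of the first tree and then, at a hidden layer, switches to another branch. The second tree enters a large cluster at that layer. A further entry through a *hub* costs one unit of slack, unless the two entries are linked. We show that a small formulation has to locate the hidden layer in order to account for this unit. When there are two such layers, it then counts the unit twice.

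Let $d$ be large, and put $W=2^d$ and $U=[4W+1]$. There are $p=3W^5$ *layers* and a set $\mathcal H=[W]\times[d]$ of hubs.

**The random data.** A *coloring* is a map $U\to\{\mathsf R,\mathsf N,\mathsf L,\mathsf O,*\}$ that takes the value $*$ once and each other value $W$ times.

Each layer $j$ has a *state* $z_j\in\{\mathsf R,\mathsf N,\mathsf L\}$ and a pair $(X_j,Y_j)$. The variable $X_j$ consists of an index $\alpha_j\in[W]$ and colorings $A_{j1},\dots,A_{jW}$, all uniform and independent. The variable $Y_j$ consists of elements $\beta^\tau_{ji}\in U$ for $i\in[W]$ and $\tau\in\{\mathsf R,\mathsf N,\mathsf L\}$. Given $X_j$, they are independent, and $\beta^\tau_{ji}$ is uniform among the elements to which $A_{ji}$ gives the color

$$\begin{cases}*&\text{if }\tau=z_j\text{ and }i=\alpha_j,\\ \mathsf O&\text{if }\tau=z_j\ne\mathsf N\text{ and }i\ne\alpha_j,\\ \tau&\text{otherwise.}\end{cases}$$

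Each hub $h$ has the state *on* or *off*. The variable $X_h$ is a uniform $W$-subset of $[2W]$. The variable $Y_h$ is uniform in $X_h$ if $h$ is on, and uniform in its complement if $h$ is off.

The pairs for different layers and hubs are independent, and we collect them in $X$ and $Y$. Finally, $\sigma$ is an independent uniform vector with an entry $\sigma_j\in[W]\times\mathcal H$ for each layer and an entry $\sigma_h\in\{0,1\}$ for each hub.

**Lemma 6.1.** *For every layer and hub, the two marginals do not depend on the state, and the maximal correlation is at most $\sqrt{7/W}$.*

*Proof.* Consider a layer. For each $i$, the three elements $\beta^\tau_{ji}$ have different colors. By symmetry, $Y_j$ is a uniform $W$-tuple of triples of distinct elements, whatever $z_j$ and $\alpha_j$ are.

The chain $Y_j\to X_j\to Y_j'$ therefore chooses $\alpha_j$ uniformly and then applies independent symmetric chains to the $W$ triples. For $i\ne\alpha_j$, the new triple is disjoint from the old one with probability at least $1-3/W$, and it is then uniform among such triples. The same is true of a uniformly drawn triple. Each row of this chain is thus within total variation distance $3/W$ of uniform, so its nontrivial eigenvalues have absolute value at most $6/W$.

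For nonempty $S\subseteq[W]$, consider the tensor product of the mean-zero functions in the coordinates of $S$ with the constants elsewhere. These spaces are invariant and form an orthogonal decomposition of the mean-zero functions. For fixed $\alpha_j$, the chain has norm at most $6/W$ on such a space, unless $S=\{\alpha_j\}$. Averaging over $\alpha_j$ gives the bound $7/W$.

For a hub, both marginals are uniform. The chain stays put with probability $1/W$ and otherwise moves to a uniform other element, so the bound holds as well. □

**The graph.** We take the complete graph on the following nodes, where $q=p(W|U|-1)+2$.

* For each *unit* $\omega=(j,i,b)\in[p]\times[W]\times U$, nonterminals $u_\omega,v_\omega,w_\omega$ and a terminal $t_\omega\in T_1$.
* For each hub $h$, nonterminals $(h,b)$ with $b\in[2W]$.
* Terminals $r,r',e_{\mathsf R},e_{\mathsf L}\in T_1$ and $s_1,\dots,s_p,o_0,\dots,o_q\in T_2$, and nonterminals $n_1,\dots,n_q$.

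There are $\Theta(W^7)$ nodes.

**The inequality defined by $X$.** The shores are, in cyclic order,

$$O_0,B_1,O_1,\dots,B_p,O_p,\ P_0,J_1,P_1,\dots,J_q,P_q.$$

The *selected* unit of layer $j$ is the unit $(j,\alpha_j,b)$ with $A_{j\alpha_j}(b)=*$. The nodes are placed as follows.

* We put $r\in O_0$, $r'\in O_p$, $e_{\mathsf R}\in J_1$, $e_{\mathsf L}\in J_2$, $s_j\in B_j$, $o_i\in P_i$, and $n_i\in J_i$.
* The selected unit $\omega$ of layer $j$ has $u_\omega\in O_{j-1}$, $v_\omega\in B_j$, and $w_\omega,t_\omega\in O_j$.
* The three nonterminals of any other unit $(j,i,b)$ go to $J_1$, $J_2$, or $B_j$ if $A_{ji}(b)$ is $\mathsf R$, $\mathsf L$, or $\mathsf N$, respectively. For the other two colors, they go to $O_{j-1}$ if $i<\alpha_j$ and to $O_j$ otherwise.
* The remaining terminals $t_\omega$ go to $J_3,\dots,J_q$, one to each.
* The node $(h,b)$ goes to $O_0$ if $b\in X_h$ and to $P_0$ otherwise.

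The set $F$ consists of the paths $u_\omega v_\omega w_\omega$ of the selected units and the path $r'o_0n_1o_1\cdots n_qo_qr$. Let $F_2$ consist of all edges between different shores $O_j$, and $F_1$ of all edges between different shores $P_i$. This is a saturated inequality (2.1). Its clusters are $O=\bigcup_jO_j$, $P=\bigcup_iP_i$, and the single shores $B_j$ and $J_i$.

**The packing defined by $(Y,\sigma)$.** Say that the unit $(j,i,\beta_{ji}^\tau)$ has *type* $\tau$. The tree $S_1$ contains the path

$$e_{\mathsf L},\ (\text{all units of type }\mathsf L),\ r',o_0,o_q,r,\ (\text{all units of type }\mathsf R),\ e_{\mathsf R}.$$

Within each type, the units appear in lexicographic order of $(j,i)$, and each is traversed as $u_\omega v_\omega w_\omega$. Every terminal $t_\omega$ is attached as a leaf. Its neighbor is $w_\omega$ if $\omega$ has type $\mathsf R$ or $\mathsf L$. If $\omega$ has type $\mathsf N$ and lies in layer $j$, its neighbor is the node of the path that follows the $\mathsf L$-units of layer $j$. Otherwise its neighbor is $r$.

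The tree $S_2$ consists of:

* the path $o_0n_1o_1\cdots n_qo_q$;
* the edges $s_jv_\omega$, $v_\omega u_\omega$, $v_\omega w_\omega$ for each unit $\omega$ of type $\mathsf N$ in layer $j$;
* the edge from $o_0$ to $(h,Y_h)$ for each hub with $\sigma_h=1$;
* one more edge for each layer $j$. Write $\sigma_j=(i,h)$. If $\sigma_h=1$, this edge joins $(h,Y_h)$ to $u_\omega$, where $\omega=(j,i,\beta^{\mathsf N}_{ji})$. Otherwise it is $o_0s_j$.

These are edge-disjoint trees containing $T_1$ and $T_2$, respectively. Let $M$ be the matrix of slacks, with rows indexed by $X$ and columns by $(Y,\sigma)$. We use two patterns of layer states,

$$z(a)=\mathsf R^{a-1}\,\mathsf N\,\mathsf L^{p-a},\qquad z(a,b,c)=\mathsf R^{a-1}\,\mathsf N\,\mathsf L^{b-a}\,\mathsf R^{c-b-1}\,\mathsf N\,\mathsf L^{p-c},$$

where all exponents are positive.

**Lemma 6.2.** *Call a hub $h$ active if it is on and $\sigma_h=1$. Let $\eta$ be the number of active hubs. Let $\zeta$ be the number of layers $j$ with $z_j=\mathsf N$ and $\sigma_j=(\alpha_j,h)$ for an active hub $h$. Then $M=\eta-\zeta$ for the pattern $z(a)$, and $M=4+\eta-\zeta$ for the pattern $z(a,b,c)$.*

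*Proof.* We evaluate (2.2) by counting components. The selected unit of layer $j$ has type $z_j$, so every edge of $F$ is used. We also have

$$c_2(B_j)=c_2(P_i)=c_2(J_i)=c_1(P)=1.$$

Let $N$ be the number of layers in state $\mathsf N$. For these layers $c_1(B_j)=0$, and for all others $c_1(B_j)=1$. Inside $O$, the tree $S_2$ has $2N+\eta$ nodes and $\zeta$ edges, so $c_2(O)=2N+\eta-\zeta$. The clusters thus contribute $N-1+\eta-\zeta$ in total.

It remains to consider the odd shores. The part of $S_1$ in $O_j$ is connected for $j=0$ and $j=p$, and whenever $z_jz_{j+1}$ is $\mathsf{RR}$, $\mathsf{RN}$, $\mathsf{NL}$, or $\mathsf{LL}$. For $\mathsf{LR}$ it has two components. The part in $J_1$ consists of $e_{\mathsf R}$ and the $\mathsf R$-units of the layers with $z_j\ne\mathsf R$. The same holds for $J_2$ with $\mathsf L$ in place of $\mathsf R$. Every other $J_i$ contains exactly one node of $S_1$.

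Hence the odd shores contribute 0 for $z(a)$, where $N=1$. For $z(a,b,c)$, where $N=2$, the shores $O_b$, $J_1$, and $J_2$ contribute 1 each. □

**Theorem 6.3.** *There is a constant $\gamma>0$ such that, for every sufficiently large $n$, the graph $K_n$ has two disjoint nets for which every system enforcing the extended alternating cycle inequalities has size at least $n^{\gamma\log n}$.*

*Proof.* Choose the largest $d$ for which the construction has at most $n$ nodes, so that $d=\Theta(\log n)$. Place the spare nodes in $O_0$ as nonterminals. Suppose that a system of size $L$ enforces the inequalities.

(1) *Rectangles.* By Farkas' lemma, the slack of each enforced inequality is a nonnegative combination of the $L$ slacks of the system and the constant 1. So $M$ is a sum of $L+1$ nonnegative matrices of rank at most one, as in [Y91].

The entries of $M$ are at most $2n$. Each summand can therefore be written as $2n\,fg^T$ with the entries of $f$ and $g$ in $[0,1]$. Rounding $f$ and $g$ at independent uniform thresholds gives

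$$M=\sum_\Gamma\lambda_\Gamma1_\Gamma,\qquad\lambda_\Gamma>0,\qquad\sum_\Gamma\lambda_\Gamma\le2n(L+1),$$

where the $\Gamma$ are rectangles containing no zero of $M$. We assume $\sum\lambda_\Gamma\le e^\Lambda/100$ and derive a contradiction. This proves the theorem, because $\Lambda=d^2/1000$.

(2) *Lists.* The *fiber* of $Y$ in $\Gamma$ is the set of $\sigma$ for which $(Y,\sigma)$ is a column of $\Gamma$. Delete from $\Gamma$ all fibers of density less than $e^{-\Lambda}$. For any choice of states, this reduces the probability of $\Gamma$ by at most $e^{-\Lambda}$. From now on $\Gamma$ denotes the reduced rectangle.

For a remaining $Y$, call a layer or hub *listed* if its entry of $\sigma$ omits some value on the fiber. The density of the fiber is at most a product with a factor $1/2$ for each listed hub and a factor $1-1/(dW^2)$ for each listed layer. Hence

$$\text{at most }2\Lambda\text{ hubs and at most }\Lambda dW^2\text{ layers are listed.} \tag{6.1}$$

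Suppose that $(X,Y,\sigma)\in\Gamma$ arises from the pattern $z(a)$ with exactly one hub $h$ on. Then

$$\text{both }a\text{ and }h\text{ are listed.} \tag{6.2}$$

Otherwise the fiber would contain some $\sigma'$ with $\sigma'_a=(\alpha_a,h)$ or $\sigma'_h=0$. By Lemma 6.2, $(X,Y,\sigma')$ would be a zero of $M$ in $\Gamma$.

(3) *Three disjoint parts.* Choose independently and uniformly

$$a\in\{W^5+1,\dots,2W^5\},\qquad\ell\in[W^3],\qquad s\in[d],\qquad h=(g,s')\in\mathcal H.$$

Put $b=a+3^s\ell$ and $c=a+2\cdot3^s\ell$. Since $3^d=o(W^2)$, we have $c<p$. Below, $\mathbb E$ refers to these choices.

Let $\mu$ be the distribution for the pattern $z(a,b,c)$ with only $h$ on. By Lemma 6.2, the mean of $M$ under $\mu$ is at most $9/2$. We compare $\mu$ with three other distributions.

| Distribution | Pattern | Hubs on | Mean of $M$ |
|---|---|---|---|
| $\mu^0$ | $z(a,b,c)$ | none | $m_0=4$ |
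| $\mu^1$ | $z(a)$ | $h$ | $m_1=1/2-o(1)$ |
| $\mu^2$ | $z(c)$ | $h$ | $m_2=1/2-o(1)$ |

Define three subrectangles of each $\Gamma$ by conditions on $Y$.

* In $\Gamma^0$, none of the hubs $(g,1),\dots,(g,d)$ is listed.
* In $\Gamma^1$, both $h$ and $a$ are listed, but no layer $a+2\cdot3^i\ell$ with $i\in[d]$ is.
* In $\Gamma^2$, both $h$ and $c$ are listed, but no layer $c-2\cdot3^i\ell$ with $i\in[d]$ is.

They are pairwise disjoint. We claim that, for $j=0,1,2$,

$$\mathbb E\sum_\Gamma\lambda_\Gamma\,\mu(\Gamma^j)\ \ge\ 0.99\,m_j-0.02-o(1). \tag{6.3}$$

We prove this with Lemma 5.1, whose hypotheses hold by Lemma 6.1. In each application, block 0 consists of all remaining layers and hubs, together with $\sigma$ on the side of $Y$.

For $j=0$, fix every choice except $s'$. This determines $\Gamma^0$ and $\mu^0$. Taking the hubs $(g,1),\dots,(g,d)$ as blocks gives

$$\mathbb E\,\mu(\Gamma^0)\ge0.99\,\mathbb E\,\mu^0(\Gamma^0)-e^{-\Lambda}.$$

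The distribution $\mu^0$ does not depend on $g$. By (6.1), a given $Y$ is excluded from $\Gamma^0$ for at most $2\Lambda=o(W)$ values of $g$. Hence $\mathbb E\,\mu^0(\Gamma^0)\ge(1-o(1))\,\mathbb E\,\mu^0(\Gamma)$. Sum with the weights $\lambda_\Gamma$. The terms $e^{-\Lambda}$ here and in step (2) cost at most $0.01$ each, and (6.3) follows.

For $j=1$, fix every choice except $s$. This determines $\Gamma^1$ and $\mu^1$. As blocks, take the disjoint intervals of layers $[a+3^i\ell,\ a+2\cdot3^i\ell]$ for $i\in[d]$. The pattern $z(a,b,c)$ differs from $z(a)$ only in block $s$, so

$$\mathbb E\,\mu(\Gamma^1)\ge0.99\,\mathbb E\,\mu^1(\Gamma^1)-e^{-\Lambda}.$$

The distribution $\mu^1$ does not depend on $\ell$. By (6.1) and (6.2), a point of $\Gamma$ in its support lies in $\Gamma^1$ for all but at most $\Lambda d^2W^2=o(W^3)$ values of $\ell$. Now (6.3) follows as before.

For $j=2$, first modify the experiment. Choose $c$ uniformly in $\{W^5+1,\dots,2W^5\}$, independently of $\ell,s,h$, and put $a=c-2\cdot3^s\ell$ and $b=c-3^s\ell$. The two experiments have total variation distance at most $2\cdot3^d/W^2=o(1)$. The sum in (6.3) always lies in $[0,9/2]$, so its expectation changes by $o(1)$. In the modified experiment, the argument for $j=1$ applies with the blocks $[c-2\cdot3^i\ell,\ c-3^i\ell]$. This proves the claim.

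(4) *The contradiction.* Since the three parts are disjoint, adding the inequalities (6.3) yields

$$\frac92\ \ge\ \mathbb E\sum_\Gamma\lambda_\Gamma\,\mu(\Gamma)\ \ge\ 0.99\cdot5-0.06-o(1)=4.89-o(1).$$

This is false for large $d$. □

Theorems 4.4 and 6.3 together give the worst-case size $n^{\Theta(\log n)}$ for simple graphs. The lower bound concerns linear formulations only. It leaves open whether some valid superclass can be separated in polynomial time in general graphs.
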